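# NestComp: A Global Method for Pessimistic Bilevel Optimization over Quadratic Maps, and the Exponential Price of Pessimism

Claude

*Autonomous unpublished manuscript*

Pessimistic bilevel optimization (PBO) seeks a decision that performs well under the worst optimal response of a follower. Known rates for gradient methods concern only stationary points. They typically also require an outer objective that is concave in the follower's variable, which excludes the validation losses that motivate the model. We remove both restrictions for problems over Euclidean balls whose objectives are Lipschitz functions of a fixed number of quadratics. In dimension $d$, our Nested Compression (NestComp) method approximates the **global** optimum with $\exp(\mathrm{poly}(1/\epsilon))\log d$ gradient calls. We prove that a bound of this form is necessary for all randomized algorithms, even for quadratic objectives and a strongly convex follower with a fixed tolerance. For such a follower, $\mathrm{poly}(1/\epsilon)\log d$ calls suffice in the optimistic problem, and also in PBO with a concave outer objective. Pessimism is therefore exponentially more expensive than optimism, with no complexity-theoretic assumption.

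## 1. Introduction

In bilevel optimization a leader chooses $x\in\mathcal X$, and a follower responds by minimizing $g(x,\cdot)$ over $\mathcal Y$. For a tolerance $\xi\ge0$, the possible responses are

$$\mathcal S_\xi(x)=\{y\in\mathcal Y: g(x,y)\le g^*(x)+\xi\},\qquad g^*(x)=\min_{y\in\mathcal Y}g(x,y).$$

**Optimistic bilevel optimization (OBO)** evaluates the leader's loss $f$ at the best response, and **pessimistic bilevel optimization (PBO)** at the worst:

$$\text{(OBO problem)}\qquad \inf_{x\in\mathcal X}\ \Phi^o_\xi(x),\qquad \Phi^o_\xi(x):=\min_{y\in\mathcal S_\xi(x)}f(x,y),\tag{1}$$

$$\text{(PBO problem)}\qquad \inf_{x\in\mathcal X}\ \Phi_\xi(x),\qquad \Phi_\xi(x):=\max_{y\in\mathcal S_\xi(x)}f(x,y).\tag{2}$$

The original problems have $\xi=0$, and $\xi>0$ is the usual relaxation.

Guan, Sow, Lin and Liang [1] motivated PBO by robust hyperparameter learning, where $g$ is a training loss and $f$ a validation loss. Their AdaProx method reaches an approximate KKT point of a relaxed reformulation when $f$ is concave and $g$ is convex in $y$. Validation losses, however, are usually convex in $y$, as in their own least-squares experiment. Moreover, a KKT point carries no guarantee on the worst-case loss. It is therefore natural to ask whether gradients can solve PBO itself in high dimension, whether concavity is needed, and whether PBO is provably harder than OBO for gradient methods.

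Three difficulties arise already for quadratic objectives. (a) Without concavity, the KKT conditions do not identify the worst response. (b) That response moves with $x$, so no fixed low-dimensional subspace contains it; consider $f=\langle x,y\rangle$. (c) A lower bound must defeat randomized methods, which quickly find the extreme directions of any one quadratic form.

### 1.1. Main Contributions

**Algorithmic design.** We show that a dimension-independent number of affine functions of $x$ approximately span all behaviors of the follower, simultaneously for every $x$ (Theorem 1). This eliminates the follower and leaves a problem that depends on finitely many quadratics in $x$. NestComp then applies the same construction to the leader.

**Global convergence analysis.** NestComp needs $O(\log d)$ gradient calls at any fixed accuracy, with no convexity at either level (Theorem 2). It returns a global $\epsilon$-minimizer of the relaxed problem when the follower is convex, and of the original problem under quadratic growth (Corollary 1). To our knowledge, this is the first global guarantee for PBO with sublinear gradient complexity in the dimensions of both players.

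**An exponential separation.** Table 1 compares the problems on quadratic data. The polynomial bound for concave $f$ cannot extend to convex $f$.

| Problem | Gradient calls for a global $\epsilon$-minimizer | Result |
|---|---|---|
| OBO, any $f$ | at most $\mathrm{poly}(1/\epsilon)\log d$ | Theorem 3 |
| PBO, $f$ concave in $y$ | at most $\mathrm{poly}(1/\epsilon)\log d$ | Theorem 3 |
| PBO, any $f$ | at most $\exp(\mathrm{poly}(1/\epsilon))\log d$ | Corollary 1 |
| PBO, $f$ convex in $y$ | at least $\exp(c\,\epsilon^{-1/13})\log d$ | Theorem 4 |

Table 1: Quadratic $f$ and $g$, with $g$ convex in $y$, $\xi=1/80$, and $d$ large.

### 1.2. Related Works

**Pessimistic Bilevel Optimization:** After [1], single-loop methods for smooth approximations were developed in [2, 3]; the rates in [2] assume strong concavity. Clarke stationarity was studied in [4, 5], where [4] assumes a subroutine for the inner maximization. Wiesemann et al. [6] gave a global discretization scheme. Reformulations appear in [7, 8], and our certificate for concave $f$ borrows Zeng's idea [7] of giving the leader a copy of the follower's variable. Ketkov and Prokopyev [9] separated PBO from OBO, assuming P≠NP, for polyhedral problems with a follower of fixed size.

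**Optimization over Few Quadratics:** Single-level problems with a fixed number of quadratics can be solved in time polynomial in the dimension [10–12]. For one quadratic constraint, matrix-vector methods achieve logarithmic dimension dependence [13–15]. These results do not cover the alternation in (2). Our argument uses the classical observation that a Lagrangian with few constraints has few negative eigenvalues at a solution; see [16]. Affine responses are related to the decision rules of robust optimization [17].

**Lower Bounds:** Simchowitz, El Alaoui and Recht [18] used a spiked Gaussian matrix to bound the query complexity of PCA. We use their conditioning argument on many matrices that share a spike with unknown signs, a spiked tensor model as in [19]. Encoding discrete choices by points on a parabola is in the spirit of [20].

## 2. Problem Formulation

Let $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^m$ be the unit Euclidean balls, and let $d=p+m$. Unlike in [1], the constraint $y\in\mathcal Y$ may be active.

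A *quadratic map* $q:\mathbb R^d\to\mathbb R^k$ has polynomial components of degree at most two. Write $q_\lambda=\langle\lambda,q\rangle$. We call $q$ *normalized* if $|q_\lambda(0)|$, $\|\nabla q_\lambda(0)\|$ and the operator norm $\|\nabla^2q_\lambda\|$ are at most $1$ for every unit vector $\lambda$. Comparing values at $0$ and $\pm v$ shows that $\|q\|\le1/4$ on the unit ball is sufficient for this.

**Assumption 1.** $f=F\circ q$ and $g=G\circ q$, where $q$ is a normalized quadratic map and $F,G:\mathbb R^k\to\mathbb R$ are known $1$-Lipschitz functions.

The Hessians may be indefinite and of full rank. For $x\in\mathcal X$, the map $q(x,\cdot)$ is $3$-Lipschitz on $\mathcal Y$ and $4$-Lipschitz on $2\mathcal Y$.

A *gradient call* returns $q$ and its Jacobian at one point. A Hessian-vector product is the difference of two gradients. A *quadratic instance* has $q=(f,g)$, in which case this is the usual first-order oracle. Running times count real arithmetic operations and evaluations of $F$ and $G$.

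### 2.1. Reformulation through Value Sets

Let $\mathcal W(x)=\{q(x,y):y\in\mathcal Y\}\subset\mathbb R^k$, a set that is generally nonconvex. For nonempty compact $\mathcal W$, define

$$\varphi_\xi(\mathcal W)=\max\{F(w):w\in\mathcal W,\ G(w)\le\min\nolimits_{\mathcal W}G+\xi\}.$$

Then $\Phi_\xi(x)=\varphi_\xi(\mathcal W(x))$. If the Hausdorff distance satisfies $d_H(\mathcal W,\mathcal W')\le h$, then

$$\varphi_\xi(\mathcal W)\le\varphi_{\xi+2h}(\mathcal W')+h.\tag{3}$$

Indeed, the two minima of $G$ differ by at most $h$, and moving a maximizer to a nearest point of $\mathcal W'$ changes $F$ and $G$ by at most $h$.

## 3. Nested Compression Method

NestComp uses two subroutines, specified in Appendix A.

- **Compress** returns $Z(x)=[z_1(x),\dots,z_N(x)]$ with columns affine in $x$. Responses $Z(x)\theta$ with $\|\theta\|\le R$ approximately generate $\mathcal W(x)$.
- **Cover** takes a quadratic map on a unit ball and returns finitely many points whose images are dense, to a given accuracy, in the image of the ball.

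Write $q_i(x,y)=\frac12y^\top A_iy+b_i(x)^\top y+c_i(x)$. As polynomials in $\theta$, both $q(x,Z(x)\theta)$ and $\|Z(x)\theta\|^2$ are determined by the $K=k+kN+(k+1)N^2$ quantities

$$c_i(x),\qquad b_i(x)^\top z_j(x),\qquad z_j(x)^\top A_iz_l(x),\qquad z_j(x)^\top z_l(x).\tag{4}$$

The *profile* $\tau(x)\in\mathbb R^K$ is this list divided by $12\sqrt K$. Set $\eta'=\eta/\big(12\sqrt K(1+R^2)\big)$.

---
**Algorithm 1** Nested Compression (NestComp)

1. **Input:** tolerance $\xi$ and accuracy $\epsilon$. Set $\eta=\epsilon/12$.
2. Compute $Z=\mathrm{Compress}(q,\eta)$ and form the profile $\tau$.
3. Compute the candidate set $\mathcal N=\mathrm{Cover}(\tau,\eta')\subset\mathcal X$.
4. For each $x\in\mathcal N$, set $\widehat{\mathcal W}(x)=\{q(x,y):y\in\mathrm{Cover}(q(x,\cdot)/3,\eta/3)\}$.
5. **Output:** a point $\hat x\in\mathcal N$ minimizing $\varphi_{\xi+2\eta}(\widehat{\mathcal W}(x))$.
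---

**Why the responses are affine:** Substituting an affine response into a quadratic does not raise its degree. Thus $\tau$ is again a quadratic map, and the leader can be treated in the same way as the follower. Gradient descent with a fixed stepsize on a quadratic supplies such responses, because its iterates are affine in the linear term.

## 4. Theoretical Results

Throughout, Assumption 1 holds and $\epsilon,\eta,\delta\in(0,1/2]$. All implied constants are absolute.

### 4.1. Connection to the Original Problem

**Proposition 1.**

1. *As $\xi\downarrow0$, $\inf\Phi_\xi$ decreases to $\inf\Phi_0$.*
2. *If $g$ is convex in $y$ and $\xi>0$, then $\mathrm{dist}(y,\mathcal S_\xi(x))\le\frac2\xi[g(x,y)-g^*(x)-\xi]_+$ on $\mathcal X\times\mathcal Y$. Hence $\Phi_{\xi+h}\le\Phi_\xi+6h/\xi$ for $h\ge0$.*
3. *If $g$ has quadratic growth, meaning $g(x,y)-g^*(x)\ge\frac\kappa2\mathrm{dist}(y,\mathcal S_0(x))^2$, then $\Phi_h\le\Phi_0+3\sqrt{2h/\kappa}$.*

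These facts are standard; part 3 is the analogue of [1, Proposition 1].

### 4.2. Guarantees for the Subroutines

**Theorem 1 (affine responses).** *Compress makes $(2k/\eta)^{O(k)}\log(d/\delta)$ gradient calls and returns $N\le(2k/\eta)^{O(k)}$ affine maps $z_j$. Evaluating one, or applying the transpose of its linear part, takes $O(\eta^{-3})$ calls. With probability at least $1-\delta$, all $\|z_j\|\le1$ on $\mathcal X$, and for **every** $(x,y)\in\mathcal X\times\mathcal Y$ there is a $\theta$ with*

$$\|\theta\|\le R=O(\eta^{-3}),\qquad Z(x)\theta\in\mathcal Y,\qquad\|q(x,Z(x)\theta)-q(x,y)\|\le\eta .$$

The randomness is used only on the Hessians in $y$, which do not depend on $x$. This is why a single event covers all leader decisions.

**Proposition 2.** *Let $\tau$ be a normalized quadratic map with $K$ components on the unit ball $\mathbb B\subset\mathbb R^n$. Cover makes $(2K/\eta)^{O(K)}\log(n/\delta)$ calls and $(2K/\eta)^{O(K^2)}n\log(n/\delta)$ operations. It returns at most $(2K/\eta)^{O(K)}$ points of $\mathbb B$. With probability at least $1-\delta$, their images are $\eta$-dense in $\tau(\mathbb B)$.*

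### 4.3. Analysis of NestComp

The next statement is an approximate quantifier elimination.

**Proposition 3.** *On the event of Theorem 1, the profile is a normalized quadratic map, and for all $x,x'\in\mathcal X$,*

$$\|\tau(x)-\tau(x')\|\le\eta'\quad\Longrightarrow\quad d_H(\mathcal W(x),\mathcal W(x'))\le4\eta .$$

**Theorem 2.** *For every $\xi\ge0$, NestComp makes*

$$\exp\big((2k/\epsilon)^{O(k)}\big)\log(d/\delta)$$

*gradient calls, and its number of operations is at most $d$ times a bound of the same form. With probability at least $1-\delta$,*

$$\Phi_\xi(\hat x)\le\inf_{x\in\mathcal X}\Phi_{\xi+\epsilon}(x)+\epsilon .$$

For $\xi=0$, the right side tends to the optimal value of the original PBO as $\epsilon\to0$, by Proposition 1. This needs neither convexity nor continuity of the solution map. Running the method with accuracy $\epsilon\xi/7$ or $\min\{\epsilon/2,\kappa\epsilon^2/72\}$ gives the two explicit bounds below.

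**Corollary 1.** *Fix $k$. With probability at least $1-\delta$, NestComp finds a global $\epsilon$-minimizer*

1. *of $\Phi_\xi$ in $\exp(\mathrm{poly}(1/\epsilon,1/\xi))\log(d/\delta)$ calls, if $g$ is convex in $y$ and $\xi\in(0,1]$;*
2. *of $\Phi_0$ in $\exp(\mathrm{poly}(1/\epsilon,1/\kappa))\log(d/\delta)$ calls, if $g$ has quadratic growth.*

### 4.4. Separation between PBO and OBO

**Theorem 3.** *Consider a quadratic instance with $g$ convex in $y$ and $\xi\in(0,1]$. With probability at least $1-\delta$, a global $\epsilon$-minimizer of $\Phi_\xi^o$ can be found in $\mathrm{poly}(1/\epsilon,1/\xi)\log(d/\delta)$ calls and $\mathrm{poly}(1/\epsilon,1/\xi)\,d\log(d/\delta)$ operations. The same holds for $\Phi_\xi$ if $f$ is concave in $y$.*

**Theorem 4.** *There are constants $c,\epsilon_0>0$ with the following property. Let $\xi=1/80$, $\epsilon\le\epsilon_0$ and $\ln d\ge\epsilon^{-1/13}$. Consider quadratic instances of dimension at most $d$ in which $f$ is convex in $y$, and $g$ is strongly convex in $y$ with condition number below $2$. Any randomized algorithm that finds a global $\epsilon$-minimizer of $\Phi_\xi$ with probability at least $2/3$ on all these instances needs, in the worst case, at least*

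$$\exp(c\,\epsilon^{-1/13})\ln d$$

*gradient calls. For explicitly given rational data, the same task is NP-hard at an accuracy $\epsilon=1/\mathrm{poly}(d)$.*

The hard instances satisfy $g^*+\xi=0$. Replacing $g$ by $[g]_+$ therefore turns $\mathcal S_\xi$ into the exact solution set. By Proposition 1(2), the new function has quadratic growth with $\kappa=\xi/2$. So the lower bound also applies to the unrelaxed problem of Corollary 1(2).

## 5. Examples

### 5.1. Generalized Linear Losses

Suppose each of $f$ and $g$ is a normalized quadratic plus a known empirical risk

$$\frac1n\sum_{j=1}^n\ell_j(\langle a_j,x\rangle,\langle b_j,y\rangle),\qquad\|a_j\|^2+\|b_j\|^2\le1,$$

with $1$-Lipschitz $\ell_j$. Logistic and hinge losses are examples.

The matrices $\frac1n\sum a_ja_j^\top$ and $\frac1n\sum b_jb_j^\top$ together have at most $h^{-2}$ eigenvalues above $h^2$. Projecting $x$ and $y$ onto these eigenspaces changes the risk by at most $2h$, by Cauchy–Schwarz. After a constant rescaling, the projected objectives satisfy Assumption 1 with $k=O(h^{-2})$.

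Uniform perturbations of $f$ and $g$ obey the same estimate as (3). Taking $h$ to be a small multiple of $\epsilon$ gives the guarantee of Theorem 2 in time $C(\epsilon)\,\mathrm{poly}(n,d)$.

### 5.2. Robust Hyper-representation

Consider the problem of [1, eq. (9)] with tolerance $\xi\in(0,1]$ and constraints $\|\Lambda\|_F,\|w\|\le1$. The validation and training losses are $\|X_i\Lambda w-Y_i\|^2$ for $i=1,2$, with $\|X_i\|,\|Y_i\|\le1$. These losses are quartic, but a rank reduction applies.

Given $\Lambda$, let $e$ be a unit vector whose span contains a training minimizer, and put $u=\Lambda e$. Replacing $\Lambda$ by $ue^\top$ shrinks the set of predictors to $[-1,1]u$ and preserves the optimal training loss. The pessimistic value therefore cannot increase.

The remaining problem depends only on the four quadratics $\|X_iu\|^2$ and $\langle X_iu,Y_i\rangle$. Changing them by $\eta$ changes its value by $O(\eta/\xi)$, by the arguments for (3) and Proposition 1(2). Cover thus finds a global $\epsilon$-minimizer with $\mathrm{poly}(1/\epsilon,1/\xi)\log(d/\delta)$ passes over the data.

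## 6. Conclusion and Future Work

For fixed tolerance and large $d$, global PBO over a fixed number of quadratics has gradient complexity $\exp(\epsilon^{-\Theta(1)})\log d$. On quadratic instances with a convex follower, either optimism or concavity reduces the accuracy dependence to a polynomial.

The exponents in our two bounds do not match, and the constants make NestComp a theoretical method. It remains open whether a bounded number of convex directions of $f$ permits polynomial dependence on $1/\epsilon$.

# Appendix

## A. Subroutines of NestComp

### A.1. Compress

We use the following result [21]. For a positive semidefinite matrix of order at most $m$, the randomly started power method attains a Rayleigh quotient of at least $(1-\gamma)\lambda_{\max}$ within $O(\gamma^{-1}\log(m/\delta))$ products, with probability at least $1-\delta$. Applied to a compression of $2I-A$, it approximates the least eigenvalue of a symmetric $A$ with $\|A\|\le1$ on any given subspace.

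Set

$$r=k+1,\qquad\rho=\eta/18,\qquad T=\lceil20/\rho^3\rceil,\qquad\gamma=1/T,\qquad R=3T.$$

The map $\bar q=\frac1{\sqrt2}(q,\frac12\|y\|^2)$ has $r$ components and is normalized. For $\lambda\in\mathbb R^r$ write

$$\bar q_\lambda(x,y)=\tfrac12y^\top A_\lambda y+b_\lambda(x)^\top y+c_\lambda(x).$$

Here $\|A_\lambda\|\le\|\lambda\|$, and $b_\lambda$ is affine with $\|b_\lambda\|\le2\|\lambda\|$ on $\mathcal X$.

If $m\le2r+2$, return the standard basis. Otherwise take a $\gamma$-net $\mathcal L$ of the unit sphere in $\mathbb R^r$, of size $(2k/\eta)^{O(k)}$. For each $\lambda\in\mathcal L$ do the following.

1. Start with $H=\{0\}$. For $j=1,\dots,r+1$, find a unit vector $u_j\in H^\perp$ with $u_j^\top A_\lambda u_j\le\lambda_{\min}(A_\lambda|_{H^\perp})+\gamma$, and add $u_j$ and $A_\lambda u_j$ to $H$. Call the final subspace $H_\lambda$, and let $\Pi$ project onto $H_\lambda^\perp$.
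2. Call $\lambda$ *admissible* if $u_j^\top A_\lambda u_j\ge-\gamma$ for some $j$. In that case set
$$D_\lambda=\frac12\sum_{t=0}^{T-1}\Big(I-\tfrac12\Pi(A_\lambda+2\gamma I)\Pi\Big)^t\,\Pi.$$
Otherwise set $D_\lambda=0$.

Let $V=\sum_{\lambda\in\mathcal L}(H_\lambda+D_\lambda A_\lambda H_\lambda)$. The columns of $Z(x)$ are an orthonormal basis of $V$ together with the vectors $z_\lambda(x)=-\gamma D_\lambda b_\lambda(x)$.

### A.2. Cover

We use [11, Theorem 1.2 and Remark 1.3]. Let $Q:\mathbb R^s\to\mathbb R^K$ be a quadratic map and $P$ a polynomial of degree $D$, both with integer coefficients. A set meeting every connected component of $\{P\circ Q=0\}$ can be computed in time $(Ds)^{O(K)}$ times a polynomial in the bit size. Its points can be approximated efficiently to any precision.

Cover takes a rational accuracy $\eta$, rounding it down if necessary, and proceeds as follows.

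1. Run Compress on $\tau$ with no leader variable and accuracy $\eta/2$. Let $U$ be the span of the columns.
2. Compute $\tau|_U$ in an orthonormal basis. Round it to a rational map $\tilde\tau$ with error at most $\eta/20$ on the unit ball.
3. Take a rational grid that is $\eta/10$-dense in the ball of radius $3$ in $\mathbb R^K$. For each grid point $w$, apply [11] to
$$\big(\|\tilde\tau(u)-w\|^2+s_1^2-\eta^2/100\big)^2+\big(\|u\|^2+s_2^2-1\big)^2=0 .$$
If there is a solution, return a point of the unit ball within $\eta/20$ of its $u$-part.

## B. Proof of Proposition 1

For fixed $x$, every cluster point of maximizers over $\mathcal S_\xi(x)$ as $\xi\downarrow0$ lies in $\mathcal S_0(x)$. Thus $\Phi_\xi(x)\downarrow\Phi_0(x)$, and exchanging the two infima proves part 1.

For part 2, suppose $h=g(x,y)-g^*(x)-\xi>0$ and take $y_0\in\mathcal S_0(x)$. By convexity, $y+\frac h{\xi+h}(y_0-y)$ lies in $\mathcal S_\xi(x)$, and it is within $2h/\xi$ of $y$.

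For part 3, every point of $\mathcal S_h(x)$ is within $\sqrt{2h/\kappa}$ of $\mathcal S_0(x)$. Both bounds on the values follow because $f(x,\cdot)$ is $3$-Lipschitz. ∎

## C. Proofs of Theorem 1 and Proposition 2

### C.1. Proof of Theorem 1

The case $m\le2r+2$ is immediate. Otherwise, the counts follow from the construction and a union bound over the $(r+1)|\mathcal L|$ power iterations. Assume that all of them succeed.

For each $\lambda$, the vectors $u_j$ are orthonormal and satisfy $u_i^\top A_\lambda u_j=0$ for $i\ne j$. Also, $\lambda_{\min}(A_\lambda|_{H_\lambda^\perp})\ge u_j^\top A_\lambda u_j-\gamma$ for every $j$. For admissible $\lambda$ this gives

$$0\preceq\Pi(A_\lambda+2\gamma I)\Pi\preceq2I.\tag{5}$$

Hence $\|D_\lambda\|\le T/2$ and $\|z_\lambda\|\le1$ on $\mathcal X$ for every $\lambda$.

**Step 1: a penalized problem.** Fix $x\in\mathcal X$ and $\bar y\in\mathcal Y$. Define the closed convex set

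$$\mathcal K=V+\mathrm{conv}\big(\{0\}\cup\{-D_\lambda b_\lambda(x):\lambda\in\mathcal L\}\big).$$

Let $y$ be a global minimizer over $\mathbb R^m$ of

$$\psi(y)=\tfrac12\|\bar q(x,y)-\bar q(x,\bar y)\|^2+\tfrac{\rho^2}2\,\mathrm{dist}(y,\mathcal K)^2.$$

This function is continuously differentiable, and the last component of $\bar q$ makes it coercive. Since $0\in\mathcal K$, we have $\psi(y)\le\psi(\bar y)\le\rho^2/2$. Thus the residual $e=\bar q(x,y)-\bar q(x,\bar y)$ satisfies $\|e\|\le\rho$. Its last component gives $\|y\|\le1+2\rho\le2$.

Let $\hat y$ be the projection of $y$ onto $\mathcal K$. Stationarity reads

$$\nabla_y\bar q_e(x,y)+\rho^2(y-\hat y)=0.\tag{6}$$

We claim that $\|y-\hat y\|\le\rho$. If $e=0$, this follows from (6). Otherwise put $\nu=e/\|e\|$ and choose $\lambda\in\mathcal L$ with $\|\lambda-\nu\|\le\gamma$.

**Step 2: this $\lambda$ is admissible.** The Jacobian of $\bar q(x,\cdot)$ at $y$ has $r$ rows, so it annihilates a unit vector $u\in\mathrm{span}(u_1,\dots,u_{r+1})\subset V$. Translation along $u$ preserves the distance to $\mathcal K$. Therefore

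$$0\le\psi(y+tu)-\psi(y)=\tfrac{t^2}2u^\top A_eu+O(t^4).$$

It follows that $u^\top A_\nu u\ge0$, and so $u^\top A_\lambda u\ge-\gamma$. The number $u^\top A_\lambda u$ is a convex combination of the numbers $u_j^\top A_\lambda u_j$. Hence $\lambda$ is admissible.

**Step 3: comparison with gradient descent.** Write $y=h+s$ with $h\in H_\lambda$ and $s\in H_\lambda^\perp$. By (5), the function

$$\phi(s')=\bar q_\lambda(x,h+s')+\gamma\|s'\|^2$$

is convex and $2$-smooth on $H_\lambda^\perp$. Gradient descent from $s_0=0$ with stepsize $1/2$ reaches $s_T=-D_\lambda(A_\lambda h+b_\lambda(x))$. In particular, $\tilde y=h+s_T$ belongs to $\mathcal K$.

The iterates have nonincreasing values and satisfy the standard inequality

$$\phi(s_{t+1})-\phi(s)\le\|s_t-s\|^2-\|s_{t+1}-s\|^2.$$

Put $\omega=\|s_T-s\|$. Summing and using convexity gives

$$\langle\nabla\phi(s),s_T-s\rangle\le\phi(s_T)-\phi(s)\le\gamma(4-\omega^2).$$

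Moreover, $\|\nabla\phi(s)-\Pi\nabla_y\bar q_\nu(x,y)\|\le4\gamma+2\gamma\|s\|\le8\gamma$. Since $\tilde y-y=s_T-s\in H_\lambda^\perp$,

$$\langle\nabla_y\bar q_\nu(x,y),\tilde y-y\rangle\le\gamma(4-\omega^2+8\omega)\le20\gamma.$$

The projection inequality and (6) now yield

$$\rho^2\|y-\hat y\|^2\le\rho^2\langle y-\hat y,y-\tilde y\rangle=\|e\|\,\langle\nabla_y\bar q_\nu(x,y),\tilde y-y\rangle\le20\rho\gamma\le\rho^4.$$

This proves the claim.

**Step 4: conclusion.** The point $y'=\hat y/(1+3\rho)$ lies in $\mathcal K\cap\mathcal Y$ and is within $4\rho$ of $y$. Thus

$$\|q(x,y')-q(x,\bar y)\|\le16\rho+\sqrt2\rho\le\eta.$$

By the definition of $\mathcal K$, we can write $y'=v+\sum_\lambda\theta_\lambda z_\lambda(x)$ with $v\in V$ and $\sum|\theta_\lambda|\le T$. Then $\|v\|\le1+T$, so the full coefficient vector has norm at most $3T=R$. ∎

### C.2. Proof of Proposition 2

The equation solved by Cover has degree four in $K+3$ quadratics, in $(2K/\eta)^{O(K)}$ variables. The grid has $(2K/\eta)^{O(K)}$ points. Together with Theorem 1, this gives the stated costs.

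Given $x\in\mathbb B$, Theorem 1 supplies $u_0\in U\cap\mathbb B$ with $\|\tau(u_0)-\tau(x)\|\le\eta/2$. Some grid point $w$ is within $\eta/10$ of $\tilde\tau(u_0)$, so its equation is solvable. Any solution $u$ satisfies $\|\tau(u)-\tau(u_0)\|\le\eta/5+\eta/10$. Since $\tau$ is $2$-Lipschitz on $\mathbb B$, the final approximation adds at most $\eta/10$. The total is below $\eta$. ∎

## D. Proofs of Proposition 3 and Theorem 2

**Proof of Proposition 3.** Each entry of (4) is quadratic in $x$ and bounded by $3$ on $\mathcal X$. Hence $\|\tau\|\le1/4$ there, and $\tau$ is normalized.

Let $\|\tau(x)-\tau(x')\|\le\eta'$ and $y\in\mathcal Y$. Take $\theta$ from Theorem 1, and set $y_1=Z(x)\theta$ and $y_2=Z(x')\theta$. The vector $(1,\theta,\theta\otimes\theta)$ has norm at most $1+R^2$. Cauchy–Schwarz and the choice of $\eta'$ give

$$\|q(x',y_2)-q(x,y_1)\|\le\eta,\qquad\|y_2\|^2\le\|y_1\|^2+\eta\le1+\eta.$$

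Projecting $y_2$ onto $\mathcal Y$ moves it by at most $\eta/2$, which changes $q$ by at most $2\eta$. So $q(x,y)$ is within $4\eta$ of $\mathcal W(x')$. Exchanging $x$ and $x'$ completes the proof. ∎

**Proof of Theorem 2.** Allow failure probability $\delta/3$ in each of lines 2 and 3, and $\delta/(3|\mathcal N|)$ for each call in line 4. The map $q(x,\cdot)/3$ in line 4 is normalized.

Suppose all calls succeed, and fix $x\in\mathcal X$. By Propositions 2 and 3, some $x'\in\mathcal N$ satisfies $d_H(\widehat{\mathcal W}(x'),\mathcal W(x))\le5\eta$. Applying (3) twice,

$$\Phi_\xi(\hat x)\le\varphi_{\xi+2\eta}(\widehat{\mathcal W}(\hat x))+\eta\le\varphi_{\xi+2\eta}(\widehat{\mathcal W}(x'))+\eta\le\Phi_{\xi+12\eta}(x)+6\eta.$$

This is the claimed guarantee, since $\eta=\epsilon/12$.

Both $K$ and $1/\eta'$ are at most $(2k/\epsilon)^{O(k)}$. By the product rule and Theorem 1, one gradient call to $\tau$ costs $(2k/\epsilon)^{O(k)}$ calls to $q$. The cost bounds follow from Proposition 2, because $(2K/\eta')^{O(K^2)}\le\exp((2k/\epsilon)^{O(k)})$. ∎

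## E. Proof of Theorem 3

For a function $h(x,y)$ concave in $y$, define

$$\mathcal U[h](x,y)=h(x,y)-\langle\nabla_yh(x,y),y\rangle+\|\nabla_yh(x,y)\|.$$

This is the maximum over $\mathcal Y$ of the tangent plane at $y$. It bounds $\max_{\mathcal Y}h(x,\cdot)$ from above, with equality when $y$ is a maximizer.

By Proposition 1(2), $\frac6\xi[g-g^*-\xi]_+$ is an exact penalty for both minimizing and maximizing $f$ over $\mathcal S_\xi(x)$. Since $-g^*(x)=\min_{z\in\mathcal Y}\mathcal U[-g](x,z)$,

$$\Phi^o_\xi(x)=\min_{y,z\in\mathcal Y}\Big\{f(x,y)+\tfrac6\xi\big[g(x,y)+\mathcal U[-g](x,z)-\xi\big]_+\Big\}.\tag{7}$$

If $f$ is concave in $y$, write the penalty as a maximum over a multiplier $w\in[0,6/\xi]$ and apply the minimax theorem. This gives

$$\Phi_\xi(x)=\min_{y,z\in\mathcal Y}\ \min_{0\le w\le6/\xi}\Big\{\mathcal U[f-wg](x,y)+w\big(g(x,z)+\xi\big)\Big\}.\tag{8}$$

Both objectives and their constraints depend on $(x,y,z)$ only through thirteen quadratics:

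- $\|x\|^2$, $\|y\|^2$, $\|z\|^2$, $f(x,y)$, $g(x,y)$ and $g(x,z)$;
- $\langle\nabla_yf(x,y),y\rangle$, $\langle\nabla_yg(x,y),y\rangle$ and $\langle\nabla_yg(x,z),z\rangle$;
- $\|\nabla_yg(x,z)\|^2$ and the three Gram entries of $\nabla_yf(x,y)$ and $\nabla_yg(x,y)$.

Their gradients cost $O(1)$ calls. After constant rescaling, apply Cover to them on the ball of radius $2$, and project each block of each returned point onto its unit ball.

One returned point has all thirteen values within $O(\eta)$ of those of an optimal triple. Its projection moves it by $O(\eta)$, so this remains true afterwards. Its objective in (7) or (8) is therefore within $O(\sqrt\eta/\xi)$ of the optimum.

Take $\eta$ to be a small multiple of $\epsilon^2\xi^2$. In (8) the objective is $O(1)$-Lipschitz in $w$, so we search $w$ on a grid whose spacing is a small multiple of $\epsilon$. Every evaluated objective bounds the corresponding value function from above. Hence the $x$-block of the best point is an $\epsilon$-minimizer. Proposition 2 with $K=13$ gives the costs. ∎

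## F. Proof of Theorem 4

### F.1. Supporting Lemmas

The first lemma shows that one pessimistic follower can compute the maximum of many quadratics.

**Lemma 1.** *Let $B\ge1$. Let $\ell_1,\dots,\ell_J$ be affine vector-valued maps and $P_0$ a quadratic, with $\|\ell_j\|\le B$ and $|P_0|\le B^2$ on $\mathcal X$. Put $\Psi=\max_j\|\ell_j\|^2+P_0$. For $0<\alpha\le1/(BJ)$, there is a quadratic instance with the convexity properties of Theorem 4 such that, for $\xi=1/80$ and all $x\in\mathcal X$,*

$$\big|200\,\alpha^{-6}\Phi_\xi(x)-\Psi(x)\big|\le\alpha^2(B^4+52J^3).$$

*Proof.* Let $\beta_j(x)=(1,\alpha\ell_j(x))$ and $t_j=j/(2J)$. The follower's variable is $y=(y_1,\dots,y_J,t)$, where $y_j$ has the dimension of $\beta_j$ and $t\in\mathbb R$. Define

$$\nu_j=\frac{\|y_j\|^2}{1-t_j^2},\qquad c_1=\|y\|^2-1,\qquad c_2=c_1+\sum_jt_j\nu_j-t,\qquad D=\sum_j\nu_j-1-4(c_1+c_2).$$

The instance is

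$$100\,g=c_2,\qquad100\,f=-D+\alpha^4\Big(\sum_j\frac{\langle y_j,\beta_j(x)\rangle}{\sqrt{1-t_j^2}}-1\Big)+\frac{\alpha^6}2P_0(x).\tag{9}$$

On $\mathcal X\times\mathcal Y$ we have $|100g|\le2$ and $|100f|\le14$, so $(f,g)$ is normalized. The Hessian of $c_2$ lies between $2I$ and $\frac{10}3I$. The Hessian of $-D$ is diagonal with positive entries, so $f$ is convex in $y$. The minimum of $c_2$ is $-5/4$, attained at $y_j=0$ and $t=1/2$. Thus $\mathcal S_\xi(x)=\{c_1\le0,\ c_2\le0\}$.

Let $E=\sum_j\nu_j(t_j-t)^2$. Expanding gives the identity

$$(1+t^2)\Big(\sum_j\nu_j-1\Big)=E+(1-2t)c_1+2tc_2.$$

On $\mathcal S_\xi(x)$ we have $|t|\le1$, so $\sum\nu_j-1\ge E/2+3(c_1+c_2)$. Therefore

$$D\ge E/2\ge0,\qquad\sum_j\nu_j\le1+D.$$

Every node except one nearest to $t$ is at distance at least $1/(4J)$ from $t$. The total weight $\nu_j$ of these nodes is at most $16J^2E\le32J^2D$. By Cauchy–Schwarz,

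$$\sum_j\sqrt{\nu_j}\le\sqrt{1+D}+\sqrt{32J^3D}\le1+7J^{3/2}\sqrt D.$$

Let $\mu=\max_j\|\beta_j(x)\|\le\sqrt2$. On $\mathcal S_\xi(x)$,

$$-D+\alpha^4\sum_j\frac{\langle y_j,\beta_j\rangle}{\sqrt{1-t_j^2}}\le\alpha^4\mu+7\alpha^4\mu J^{3/2}\sqrt D-D\le\alpha^4\mu+26\alpha^8J^3.$$

Conversely, take a maximizing $j$, set $t=t_j$ and $y_j=\sqrt{1-t_j^2}\,\beta_j/\mu$, and set the other blocks to zero. Then $c_1=c_2=D=0$, and the left side equals $\alpha^4\mu$.

Finally, $0\le1+\frac{\alpha^2}2\max_j\|\ell_j\|^2-\mu\le\alpha^4B^4/8$. Substituting these bounds into (9) proves the lemma. ∎

Let $W_1,\dots,W_K$ be independent $n\times n$ GOE matrices, with density proportional to $\exp(-\frac n4\|W\|_F^2)$. Consider the two models

$$\mathbb P_0:\ Q_i=W_i,\qquad\qquad\mathbb P_1:\ Q_i=W_i+10\,\sigma_i\,v_*v_*^\top,$$

where $v_*\sim N(0,I/n)$ and $\sigma$ is uniform on $\{\pm K^{-1/2}\}^K$, all independent. A *matrix query* at $u$ returns $(Q_1u,\dots,Q_Ku)$. Below, $o(1)$ refers to $K\to\infty$, uniformly in $n\ge2^K$.

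**Lemma 2.** *Let $r=\lfloor K/320000\rfloor$, $n\ge2^K$ and $T\le2^r(\ln n)/2000$. Every randomized test making at most $T$ matrix queries satisfies*

$$\mathbb P_1(\text{accept})\le\mathbb P_0(\text{accept})+0.1+o(1).$$

*Proof.* Fix the test's random seed. We may assume that it makes exactly $T$ orthonormal queries, the columns $u_t$ of a matrix $U$. Let $\Pi_t$ project onto the orthogonal complement of the first $t$ queries. For large $K$, we have $KT\le n^{1/10}$. We will bound the likelihood ratio of the transcript from below.

**Step 1: the transcript under $\mathbb P_0$.** For a unit vector $u$ and a GOE matrix $W$, the pieces $u^\top Wu$, $(I-uu^\top)Wu$ and $W|_{u^\perp}$ are independent. The last is again Gaussian orthogonal, with the same entry variances. By induction, conditionally on the past,

$$w_{t,i}:=\Pi_tQ_iu_t\sim N(0,\Pi_t/n),\qquad u_t^\top Q_iu_t\sim N(0,2/n),$$

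independently over $i$. Given the whole transcript, the blocks $\Pi_TQ_i\Pi_T$ remain independent Gaussian orthogonal matrices on the range of $\Pi_T$.

Let $\mathcal G$ be the event that the Gram matrix of the $w_{t,i}$ is entrywise within $n^{-1/3}$ of the identity, and that all $|u_t^\top Q_iu_t|\le n^{-1/3}$. Each of these deviations has second moment $O(1/n)$. Chebyshev's inequality gives $\mathbb P_0(\mathcal G^c)=O((KT)^2n^{-1/3})=o(1)$.

Fix a transcript in $\mathcal G$ and put $\chi=n^{-1/5}$. The Gram matrix is then within $\chi$ of the identity in operator norm. Define

$$\Xi_i=[w_{1,i},\dots,w_{T,i}],\quad M_i=U^\top\Xi_i,\quad\Xi=10\sum_i\sigma_i\Xi_i,\quad M=U^\top\Xi,\quad Q=10\sum_i\sigma_iQ_i.$$

The matrix $M$ is strictly lower triangular. We have $\Pi_TQU=\Pi_T\Xi$ and $U^\top QU=M+M^\top+\Gamma$, where $\Gamma$ is diagonal. On $\mathcal G$, for all $a\in\mathbb R^T$,

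$$\big|\|\Xi a\|^2-100\|a\|^2\big|\le100\chi\|a\|^2,\quad\|\Gamma\|\le10\chi,\quad\|M\|\le15,\quad\sum_iM_iM_i^\top\preceq2I.\tag{10}$$

**Step 2: a resolvent bound for most $\sigma$.** For a word $\mathbf i\in[K]^r$, let $M_{\mathbf i}$ be the corresponding product. Iterating the last bound of (10) gives $\sum_{\mathbf i}\|M_{\mathbf i}\|_F^2\le2^rT$.

Let $\Sigma=\mathbb E[\sigma^{\otimes r}(\sigma^{\otimes r})^\top]$, and let $\sigma'$ be an independent copy of $\sigma$. Khintchine's inequality gives

$$\|\Sigma\|^2\le\|\Sigma\|_F^2=\mathbb E\langle\sigma,\sigma'\rangle^{2r}\le(2r/K)^r\le400^{-2r}.$$

Expanding $M^r$ into words,

$$\mathbb E_\sigma\|M^r\|_F^2\le100^r\,\|\Sigma\|\sum_{\mathbf i}\|M_{\mathbf i}\|_F^2\le2^{-r}T.$$

By Markov's inequality, at least $90\%$ of the vectors $\sigma$ satisfy $\|M^r\|_F^2\le(\ln n)/200$. Call them *good*.

We now use a form of Carleman's inequality. The singular values $s_1\ge\dots\ge s_T$ of $I-M^r$ have product $1$, and their squares sum to $T+\|M^r\|_F^2$. Hence

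$$s_T^{-2}=\prod_{j<T}s_j^2\le\exp\Big(\sum_{j<T}(s_j^2-1)\Big)\le\exp\big(1+\|M^r\|_F^2\big).$$

Since $(I-M)^{-1}=(I+M+\dots+M^{r-1})(I-M^r)^{-1}$, for good $\sigma$ and large $K$ we obtain

$$\|(I-M)^{-1}\|\le15^re^{1/2}n^{1/400}\le n^{1/100}.\tag{11}$$

**Step 3: the likelihood ratio.** For fixed $(\sigma,v_*)$, the likelihood ratio of the full matrices is $\exp(\frac n2v_*^\top Qv_*-25n\|v_*\|^4)$. The factor belonging to the unobserved blocks has conditional mean $1$ under $\mathbb P_0$. Write $\sqrt n\,v_*=Ua+b$ with $b\perp U$. The likelihood ratio $L$ of the transcript then satisfies

$$\ln L=a^\top Ma+\tfrac12a^\top\Gamma a+b^\top\Xi a-\tfrac{25}n\big(2\|a\|^2\|b\|^2+\|a\|^4\big).$$

Under the prior, $a$ and $b$ are independent standard Gaussians in their subspaces. In the integral $\mathbb E_{v_*}L$, substitute

$$a_0=(I-M)a,\qquad b_0=b-\Pi_T\Xi a.$$

This linear map has determinant $1$, and

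$$\tfrac12\big(\|a_0\|^2+\|b_0\|^2-\|a\|^2-\|b\|^2\big)=-a^\top Ma-b^\top\Xi a+\tfrac12\|\Xi a\|^2.$$

Let $\widetilde{\mathbb E}$ denote expectation when $(a_0,b_0)$ is standard Gaussian. Then

$$\mathbb E_{v_*}L=\widetilde{\mathbb E}\exp\Big(\tfrac12\|\Xi a\|^2+\tfrac12a^\top\Gamma a-\tfrac{25}n\big(2\|a\|^2\|b\|^2+\|a\|^4\big)\Big).$$

By (10), $\widetilde{\mathbb E}[\|b\|^2\mid a]\le n+200\|a\|^2$. In Jensen's inequality the two leading terms, $\pm50\|a\|^2$, cancel. This leaves

$$\ln\mathbb E_{v_*}L\ge-55\chi\,\widetilde{\mathbb E}\|a\|^2-O\big(\widetilde{\mathbb E}\|a\|^4/n\big).$$

For good $\sigma$, (11) gives $\widetilde{\mathbb E}\|a\|^2\le Tn^{1/50}\le n^{0.12}$ and $\widetilde{\mathbb E}\|a\|^4\le3n^{0.24}$. The right side is therefore $-o(1)$.

Consequently $\mathbb E_{\sigma,v_*}L\ge0.9-o(1)$ on $\mathcal G$. It follows that $\mathbb P_1(\text{reject})\ge(0.9-o(1))\,\mathbb P_0(\text{reject},\mathcal G)$, which proves the lemma. ∎

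### F.2. The Gradient Lower Bound

Set $K=\lfloor\epsilon^{-1/13}/4\rfloor$ and $n=\lfloor d/(9K^2)\rfloor$. For small $\epsilon_0$, the integer $K$ is large and $n\ge\sqrt d\ge2^K$. Define

$$\mathsf q(v)=(v^\top Q_iv)_{i\le K},\qquad\omega=\max_{\|v\|=1}\|\mathsf q(v)\|=\max_{\|\lambda\|=1}\Big\|\sum_i\lambda_iQ_i\Big\|.$$

A GOE matrix has norm above $2.5$ with probability at most $2e^{-n/16}$ [22]. A union bound over a $1/10$-net of size $21^K$ gives $\omega\le3$ with probability $1-o(1)$ under $\mathbb P_0$. Since $\|v_*\|^2\in[0.9,1.1]$ with probability $1-o(1)$, we likewise have $6\le\omega\le14$ under $\mathbb P_1$.

For $x=(v,s)$ in the unit ball of $\mathbb R^n\times\mathbb R^K$, let

$$\Psi(x)=2\max_i|v^\top Q_iv-s_i|-\|s\|^2/\sqrt K.$$

If $\omega\le3$, put $a=\|s\|$. Then $\|\mathsf q(v)-s\|\ge a-3(1-a^2)$, so

$$\sqrt K\,\Psi(x)\ge2[3a^2+a-3]_+-a^2\ge-0.75.$$

The last inequality follows by treating $a\le0.85$ and $a\ge0.85$ separately.

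If $\omega\ge6$, choose $v$ with $\|\mathsf q(v)\|=0.9$ and $\|v\|^2\le0.15$, and let $s=\mathsf q(v)$. This point is feasible and has $\sqrt K\,\Psi=-0.81$.

To apply Lemma 1, take $J=2K$ and

$$\ell_{i,\pm}(x)=\big(v\pm Q_iv,\ 1\mp s_i,\ (Q_lv)_{l\ne i},\ (s_l)_{l\ne i}\big),\qquad P(x)=1+\|x\|^2+\sum_l\|Q_lv\|^2.$$

Then $\|\ell_{i,\pm}\|^2=P\pm2(v^\top Q_iv-s_i)$. So $\Psi$ has the required form, with $P_0=-P-\|s\|^2/\sqrt K$.

When $\omega\le14$, we may take $B=16\sqrt K$ and $\alpha=K^{-2}$. The instance (9) has dimension at most $9K^2n\le d$. The error in Lemma 1 is $O(1/K)$, and $200\alpha^{-6}\epsilon=O(1/K)$. Every $\epsilon$-minimizer of $\Phi_\xi$ is therefore an $O(1/K)$-minimizer of $\Psi$.

One gradient call to (9) needs matrix queries only at $v$, at the vectors $Q_lv$, and at the $n$-dimensional sub-blocks of the $y_j$. This is at most $4K^2$ queries.

Suppose an algorithm solves all the instances in $T_0$ calls. Run it on (9), stopping after $T_0$ calls in any case. Use one more matrix query to evaluate $\Psi$ at its output. Accept if the output is feasible and $\sqrt K\,\Psi<-0.75$.

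This test accepts with probability $o(1)$ under $\mathbb P_0$ and at least $2/3-o(1)$ under $\mathbb P_1$. Lemma 2 forces

$$4K^2T_0+1>2^r(\ln n)/2000.$$

Since $\ln n\ge\frac12\ln d$, this gives $T_0\ge\exp(c\,\epsilon^{-1/13})\ln d$ for suitable $c$ and $\epsilon_0$. ∎

### F.3. NP-hardness

Given triples of distinct elements of $[n]$, it is NP-complete to decide whether $[n]$ has a two-coloring with no monochromatic triple [23, SP4].

Let the $\ell_j$ be the coordinates $x_i$ and the sums $x_a+x_b+x_c$ over the triples. Put $\Psi=\max_j\ell_j^2-2\|x\|^2$. A valid coloring gives a point $x\in\{\pm n^{-1/2}\}^n$ with $\Psi(x)=\frac1n-2$.

If no valid coloring exists, then for every $x$ some triple has entries of one sign, counting zero as positive. With $\mu=\max_j|\ell_j(x)|$, the squares of those three entries sum to at most $\mu^2$. Thus $\|x\|^2\le(n-2)\mu^2$, and $\Psi\ge\frac1{n-2}-2$ on $\mathcal X$. The gap between the two cases exceeds $2/n^2$.

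Apply Lemma 1 with $B=2$ and $\alpha=1/(20nJ^2)$, and set $\epsilon=\alpha^6/(400n^2)$. An $\epsilon$-minimizer of $\Phi_\xi$ is then an $n^{-2}$-minimizer of $\Psi$, which decides the coloring problem.

The square roots in (9) occur only in $f$. Rounding them so that $f$ changes by at most $\epsilon/2$ adds at most $1/(2n^2)$ to this error and produces a rational instance of polynomial size. ∎
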